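# An almost linear time prediction-correction algorithm for block-separated monotone variational inequalities with Laplacian-type coupling

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study monotone variational inequalities on weighted graphs in which each vertex carries an unknown in $\mathbb R^d$ and an arbitrary maximal monotone operator, accessed through its resolvent. The coupling may be nonlinear and nonsymmetric. It is assumed to be strongly monotone and Lipschitz, with ratio $\chi$, in the energy norm of a grounded Laplacian having $m$ nonzero entries and condition number at most $\kappa$. Given a bound on the size of the solution, and for any fixed $\delta\in(0,1)$, a randomized algorithm attains accuracy $\varepsilon$ relative to that bound in $O_\delta(\chi m^{1+\delta}[d\log(md\kappa\chi/\varepsilon)]^{O(1/\delta)})$ real arithmetic operations and local resolvent evaluations. It evaluates the coupling $O(\chi\log(md\kappa\chi/\varepsilon))$ times. No potential, maximum principle or smoothness of the local operators is required. The proof combines a stable partition of unity for arbitrary weighted graphs, a cutting-plane method that evaluates one block per step, and a two-level proximal prediction.

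**Key words:** Monotone variational inequality, Approximate proximal point algorithm, Prediction and correction, Domain decomposition, Graph Laplacian, Almost linear time

## INTRODUCTION

A block-separated variational inequality has unknowns $x_v\in\mathbb R^d$, $v\in V=\{1,\dots,n\}$. Given nonempty closed convex sets $\Omega_v$, continuous monotone maps $\varphi_v$ and a coupling $F:\mathbb R^{nd}\to\mathbb R^{nd}$, one seeks $x^*\in\Omega=\prod_v\Omega_v$ with

$$\sum_v\langle x_v-x_v^*,\,F(x^*)_v+\varphi_v(x_v^*)\rangle\ge0,\quad\forall x\in\Omega.\tag{1}$$

Adding the normal cone of $\Omega_v$ to $\varphi_v$ turns Eq.(1) into a case of

$$0\in F(x^*)+T(x^*),\qquad T(x)=T_1(x_1)\times\dots\times T_n(x_n),\tag{2}$$

where each $T_v$ is maximal monotone on $\mathbb R^d$.

A *grounded Laplacian* is a symmetric positive definite matrix $L$ with nonpositive off-diagonal entries and nonnegative row sums. It acts blockwise on $\mathbb R^{nd}$, and $\|x\|_L^2=\langle Lx,x\rangle$. We assume that such a matrix, with $m$ nonzero entries, is given and that, after scaling,

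$$I\preceq L\preceq\kappa I,\qquad \langle F(x)-F(y),x-y\rangle\ge\|x-y\|_L^2,\qquad \|F(x)-F(y)\|_{L^{-1}}\le\chi\|x-y\|_L.\tag{3}$$

Then Eq.(2) has a unique solution. The basic case is $F(x)=Lx+q$, for which $\chi=1$.

Prediction-correction methods replace a step of the proximal point algorithm (Rockafellar, 1976) by an easier subproblem followed by a step towards the solution; see (Tseng, 2000; He *et al*., 2009). Tao (2007) compared two such corrections. Motivated by the Gauss-Seidel iteration, Tao applied one of them to Eq.(1) with $d=1$ and affine $F$, where the prediction splits into scalar problems. In experiments with the five-point Laplacian, the iteration counts did not grow with the grid. This raises the question of whether separability guarantees a total cost almost proportional to the size of the problem. The usual bounds for splitting methods contain a power of $\kappa$, which can be a power of $n$.

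Much is known for scalar unknowns. Tai (2003) and Badea *et al*.(2003) obtained multilevel and two-level convergence rates for obstacle problems on finite element meshes. The closest result to ours is that of Chen *et al*.(2021), who minimize a Laplacian quadratic over the nonnegative orthant, on any graph, in time $O(m\log^8n\log(1/\varepsilon))$. Chen *et al*.(2022) treat flows with separable scalar convex costs in almost linear time, and Vladu (2025) gives a faster interior point method for symmetric M-matrices.

Vector unknowns present a different difficulty. The recursion of Chen *et al*.(2021) replaces each vertex function $f$ by a function $g$ with few pieces such that $2f(x/2)\le g(x)\le f(x)$. For the indicator of a circular cone in $\mathbb R^3$, this forces $g=f$. The multilevel estimates use the order of the real line, and a monotone operator on $\mathbb R^d$ need not even have a potential. Multigrid methods exist for particular vector problems (Kornhuber and Krause, 2006). However, we know of no earlier almost linear bound even for minimizing $\frac12\|x\|_L^2+\langle q,x\rangle$ over a product of general convex subsets of $\mathbb R^3$.

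Suppose that a bound $R\ge|x^*|+|F(x^*)|$ is given, and put $\ell_*=\log(md\kappa\chi/\varepsilon)$. We prove that under Eq.(3), for every fixed $\delta\in(0,1)$, a point with $\|x-x^*\|_L\le\varepsilon R$ can be found with probability at least $1-\varepsilon$ using

$$C_\delta\,\chi\,m^{1+\delta}(d\ell_*)^{C/\delta}\tag{4}$$

operations and local resolvent evaluations, together with $O(\chi\ell_*)$ evaluations of $F$. When $d$, $\chi$ and $\ell_*$ are $m^{o(1)}$, the exponent of $m$ can therefore be made arbitrarily close to one.

Section 2 collects the tools. Section 3 constructs the partition of unity, and Section 4 analyzes the cutting-plane method. Section 5 gives the algorithm and proves Eq.(4). Examples and conclusions follow.

Throughout, $|\cdot|$ is the Euclidean norm, and operations are counted in the real-number model with access to random numbers. The constant $C$ and those in $O(\cdot)$ are absolute, while $C_\delta$ depends only on $\delta$. The letter $B$ denotes a size parameter exceeding a sufficiently large absolute constant, and $\ell=\log B$. For $e\in\mathbb R^{nd}$ we set $e_0=0$.

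## PRELIMINARIES

Besides standard facts on monotone operators, Chernoff's bound and the ellipsoid method, we use two published algorithms.

**Lemma 1** (a) (Spielman and Teng, 2014) Let $A$ be a grounded Laplacian with at most $m\le B$ nonzero entries, let $I\preceq A\preceq B^{O(1)}I$, and let $|f|\le B^{O(1)}$. With probability at least $1/2$, the vector $A^{-1}f$ can be computed to any prescribed accuracy $B^{-O(1)}$ in $m\ell^{O(1)}$ operations.

(b) (Vaidya, 1996) Let $Q=[-S,S]^N$ and $0<r<S/2$. Suppose that each query $p_i\in Q$ is answered by a vector $g_i\ne0$. A deterministic algorithm makes $O(N\log(NS/r))$ queries, after which
$$\{p\in Q:\langle g_i,p-p_i\rangle\le0\ \text{for all } i\}$$
contains no ball of radius $r$. Its work is polynomial in $N$ and $\log(S/r)$.

In (a) the residual bounds the error, so we repeat a solve until it is accurate. Thus linear solves are always accurate below, and $O(\ell)$ attempts suffice except with probability $B^{-10}$.

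Associate with $L$ the graph on $V$ with weights $w_{uv}=-L_{uv}$. An *exit* is an additional node $j$ joined to a single vertex $v_j$ by an edge of weight $w_j>0$. Each vertex with positive row sum receives a *ground exit* whose weight is that row sum. A *network* consists of the graph, its ground exits and possibly further exits.

For a scalar or vector function $g$ on a network, write $\Delta g$ for its difference along an edge and $\bar g$ for the mean of its two endpoint values. Its energy is $\mathcal E(g)=\sum w|\Delta g|^2$, where sums without an index run over edges. If there are only ground exits and $g$ vanishes on them, then $\mathcal E(g)=\|g\|_L^2$.

Let $h_j$ be the function that is harmonic on $V$, equals $1$ at exit $j$ and vanishes at the other exits. Thus $h_j(v)$ is the probability that the random walk from $v$ leaves through $j$, and $\sum_jh_j=1$. If $A$ is the restriction to $V$ of the Laplacian of the network, then $h_j(v)=w_j(A^{-1})_{v v_j}$.

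**Lemma 2** Every function $g$ on a network satisfies

$$\sum_{j,j'}w_jh_{j'}(v_j)\,|g_j-g_{j'}|^2\le2\mathcal E(g).\tag{5}$$

**Proof** The harmonic function $y=\sum_jh_jg_j$ minimizes the energy among functions with the same exit values. Summation by parts gives
$$\mathcal E(y)=\sum_jw_j\langle g_j,g_j-y_{v_j}\rangle=\sum_{j,j'}w_jh_{j'}(v_j)\langle g_j,g_j-g_{j'}\rangle .$$
The coefficients are symmetric in $j,j'$, so this is half the left side of Eq.(5). ∎

The next lemma uses a logarithmic test function, in the manner of Moser (1961).

**Lemma 3** Let $u\ge0$ be a function on a network that is harmonic on $V$. For $0<\eta\le1$ put
$$p=\min(u,2)+\eta,\qquad \rho=(\min(u,2)-1)_+,\qquad \Lambda=\log(1+2/\eta).$$
Then every function $g$ satisfies

$$\sum w(\Delta\rho)^2\,\overline{|g|^2}\le12\Lambda^2\sum w\,\bar p\,|\Delta g|^2+6\Lambda\sum_jw_ju(v_j)|g_j|^2.\tag{6}$$

**Proof** Denote the two sums on the right by $W$ and $Y$, and let $X=\sum w(\Delta p)^2\,\overline{|g|^2}/\bar p$. Put $\psi=\log((2+\eta)/p)\in[0,\Lambda]$. Since $p$ is superharmonic on $V$, summation by parts gives
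$$\sum w\,\Delta p\,\Delta(\psi|g|^2)\ge\sum_jw_j(p_j-p_{v_j})\psi_j|g_j|^2\ge-\Lambda Y.$$
On each edge we have
$$\Delta(\psi|g|^2)=\overline{|g|^2}\,\Delta\psi+\bar\psi\,\Delta|g|^2,\qquad -\Delta p\,\Delta\psi\ge\frac{(\Delta p)^2}{\bar p},\qquad \big|\Delta|g|^2\big|\le2|\Delta g|\big(\overline{|g|^2}\big)^{1/2}.$$
The middle inequality says that the logarithmic mean is at most the arithmetic mean. By the Cauchy-Schwarz inequality, $X\le\Lambda Y+2\Lambda\sqrt{XW}$, and hence $X\le2\Lambda Y+4\Lambda^2W$. Finally, $(\Delta\rho)^2\le(\Delta p)^2\le3(\Delta p)^2/\bar p$. ∎

## PRELIMINARY ANALYSIS FOR THE PARTITION OF UNITY

On a regular mesh, a function can be cut into overlapping local parts of controlled total energy after one constant is subtracted on each subdomain. We show that this remains true on every weighted graph, in expectation and up to logarithmic factors.

**Theorem 1** Let $L$ be a grounded Laplacian with $m\le B$ nonzero entries and $I\preceq L\preceq BI$, and let $1\le k\le m$ be an integer. There are a randomized algorithm and an event $\mathcal G$ of probability at least $1-B^{-3}$ with the following properties. On $\mathcal G$, the algorithm uses $mk\ell^{O(1)}$ operations and returns functions $\theta_1,\dots,\theta_J:V\to[0,1]$ with sum $1$, together with points $c_1,\dots,c_J\in V\cup\{0\}$, such that:

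(i) $J=O(k\ell^3)$, each vertex lies in at most $\omega=O(\ell^3)$ of the supports $V_b=\{\theta_b>0\}$, and $\theta_b\ge B^{-6}$ on $V_b$;

(ii) the principal submatrix of $L$ on each $V_b$ has at most $12m/k$ nonzero entries.

Moreover, with $K=O(\ell^{15})$, every fixed $e\in\mathbb R^{nd}$ satisfies

$$\mathbb E\Big[1_{\mathcal G}\sum_b\|\theta_b\,(e-e_{c_b})\|_L^2\Big]\le K\|e\|_L^2.\tag{7}$$

**Proof** *Construction.* Let $\mu_v$ be the number of nonzero entries in row $v$, divided by $m$. Put
$$i_*=\lceil\log_2B\rceil,\qquad N=n(i_*+2),\qquad\lambda=\lceil40\ell\rceil.$$
There will never be more than $N$ exits. Each exit $j$ has an *origin* $o_j$ and a *hub* $c_j$, both in $V\cup\{0\}$ and fixed when the exit is created. For ground exits both are $0$.

Start with $Z_0=V$, and give every vertex the hub $0$. Round $i=0,\dots,i_*$ has four steps.

Step 1: At each $v\in Z_i$, attach a new exit with weight $2^i$, origin $v$ and the current hub of $v$. Keep all earlier exits. Call the network $G_i$, its energy $\mathcal E_i$ and its exit probabilities $h_j$.

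Step 2: Compute a positive probability vector $q$ on the exits with
$$q_j\ge\tfrac12\sum_v\mu_vh_j(v).$$
The sum equals $w_j(A^{-1}\mu)_{v_j}$. One linear solve gives positive upper estimates of these sums within $1/N$, and we normalize them.

Step 3: Draw independent $X_j$ uniformly from $\{1,\dots,N\}$, and set
$$a_j=\min\{3\lambda N/X_j,\ 3/(kq_j)\}.$$
For each hub separately, group the exits having that hub into *bins*, closing a bin as soon as its sum of $a_jq_j$ reaches $3/k$. Every bin $b$ then has a common hub $c_b$ and satisfies $\sum_{j\in b}a_jq_j\le6/k$. Compute
$$u_b=\sum_{j\in b}a_jh_j$$
within $1/2$ at every vertex, using one solve per bin. Call $v\in Z_i$ *covered* if some computed value at $v$ is at least $5/2$. Thus $\max_bu_b(v)\ge3$ implies that $v$ is covered, which in turn implies $\max_bu_b(v)\ge2$.

Step 4: If $i<i_*$, draw a list of $\lambda k$ independent exits from $q$. For each listed exit compute $\tilde h_j$ with $(h_j-1/(4N))_+\le\tilde h_j\le h_j$. Every uncovered $v\in Z_i$ scans the list, accepting $j$ with probability $\min\{1,\tilde h_j(v)/(kq_j)\}$. At its first acceptance, $v$ takes $o_j$ as its new hub and joins $Z_{i+1}$. Uncovered vertices that accept nothing are *set aside*. In the last round, all uncovered vertices of $Z_i$ are set aside.

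*The good event.* Call $v\in Z_i$ *local* if
$$\sum_{j:\ h_j(v)>kq_j}h_j(v)\ge1/4.$$
For an exit in this sum, $X_j\le\lambda Nh_j(v)$ implies $a_jh_j(v)\ge3$. These events are independent and have probabilities at least $\min\{1,\lambda h_j(v)-1/N\}$. Hence a local vertex is uncovered with probability at most $\exp(1-\lambda/4)$.

If $v$ is not local, each entry of the list is accepted with probability at least
$$\frac1k\sum_{j:\ h_j(v)\le kq_j}\Big(h_j(v)-\frac1{4N}\Big)\ge\frac1{2k}.$$
So in a round $i<i_*$ it is set aside with probability at most $\exp(-\lambda/2)$.

In the last round, the newest exit $j$ at $v\in Z_{i_*}$ satisfies
$$h_j(v)\ge 2^{i_*}/(L_{vv}+2^{i_*+1})\ge1/3.$$
If $v$ is not local, it follows that $h_j(v)\le kq_j$, so $q_j\ge1/(3k)$. There are at most $3k$ such vertices.

Conditionally on everything before Step 3,

$$\mathbb Ea_j\le3\lambda(1+\log N)=O(\ell^2).\tag{8}$$

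Both $\sum_ja_jq_j$ and $\sum_j\min\{2,a_jh_j(v)\}$ are therefore sums of independent variables in $[0,3]$ with total mean $O(\ell^2)$. By Chernoff's bound, each is $O(\ell^2)$ except with probability $B^{-10}$.

Let $\mathcal G$ be the event that these bounds hold for all rounds and vertices, that at most $3k$ vertices are set aside, and that every linear solve takes $O(\ell)$ attempts. A union bound gives $\mathbb P(\mathcal G)\ge1-B^{-3}$.

*The functions.* Define $p_b$ and $\rho_b$ from the exact $u_b$ as in Lemma 3, with $\eta=1/N$, so that $\Lambda=O(\ell)$. On $\mathcal G$,

$$\sum_{b\text{ of round }i}p_b=O(\ell^2)\quad\text{at every node of }G_i.\tag{9}$$

Order all bins with earlier rounds first, and define on $V$
$$\Pi_b=\prod_{b'<b}(1-\rho_{b'}),\qquad\theta_b=\rho_b\Pi_b.$$
These functions sum to $1-\prod_b(1-\rho_b)$, which is $1$ at covered vertices. For each vertex $v$ set aside, add one function supported on $\{v\}$ that completes the sum to $1$, and give it the hub $v$. Its term in Eq.(7) vanishes.

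The exits have at most $1+i_*\lambda k$ distinct hubs. On $\mathcal G$, each round therefore has $O(k\ell^2)$ bins, and $J=O(k\ell^3)$. Since $\rho_b>0$ implies $p_b>1$, Eq.(9) gives the overlap bound. For a bin,
$$\mu(V_b)\le\sum_v\mu_vu_b(v)\le2\sum_{j\in b}a_jq_j\le12/k,$$
which gives (ii).

*The hubs.* Fix $e$. First extend it to $G_i$ by giving exit $j$ the value $e_{o_j}$. This extension has energy $\|e\|_L^2$. Keeping in Eq.(5) only the terms in which $j$ was created in round $i$, we obtain
$$\sum_{v\in Z_i}2^i\sum_{j'}h_{j'}(v)|e_v-e_{o_{j'}}|^2\le2\|e\|_L^2.$$
In Step 4, the probability that $v$ takes its hub from $j'$ is at most $\lambda h_{j'}(v)$. Writing $c(v)$ for the new hub, we conclude that
$$\mathbb E\sum_{v\in Z_{i+1}}2^{i+1}|e_v-e_{c(v)}|^2\le4\lambda\|e\|_L^2.$$
The corresponding sum for $Z_0$ is $|e|^2\le\|e\|_L^2$.

Now let $\hat e$ be the extension that gives exit $j$ the value $e_{c_j}$. Adding the preceding estimates yields

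$$\mathbb E\,\mathcal E_i(\hat e)=O(\ell^2)\|e\|_L^2.\tag{10}$$

*The cutoffs.* For a bin $b$ of round $i$, put $f_b=\hat e-e_{c_b}$ and $g_b=\rho_bf_b$. The function $f_b$ vanishes at the exits in $b$, and $\rho_b$ vanishes at the others. Thus $g_b$ vanishes at every exit of $G_i$. On each edge,
$$|\Delta g_b|^2\le2\bar p_b|\Delta\hat e|^2+2(\Delta\rho_b)^2\,\overline{|f_b|^2}.$$
By Eqs.(6) and (9), on $\mathcal G$ we have
$$\sum_{b\text{ of round }i}\mathcal E_i(g_b)\le O(\ell^4)\mathcal E_i(\hat e)+O(\ell)\sum_{j,j'}w_ja_{j'}h_{j'}(v_j)|e_{c_j}-e_{c_{j'}}|^2.$$
By Eqs.(5) and (8), the last sum has conditional expectation $O(\ell^2)\mathcal E_i(\hat e)$. Using Eq.(10) and summing over the rounds gives

$$\mathbb E\Big[1_{\mathcal G}\sum_i\sum_{b\text{ of round }i}\mathcal E_i(g_b)\Big]=O(\ell^7)\|e\|_L^2.\tag{11}$$

On $V$ we have $\theta_b(e-e_{c_b})=g_b\Pi_b$. Consider the network with ground exits only, on which every $\rho_{b'}$ is defined. There $|\Delta\Pi_b|\le\sum_{b'<b}|\Delta\rho_{b'}|$, and on $\mathcal G$ only $O(\ell^3)$ of these terms are nonzero on any edge. Hence
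$$|\Delta(g_b\Pi_b)|^2\le2|\Delta g_b|^2+O(\ell^3)\sum_{b'<b}(\Delta\rho_{b'})^2\,\overline{|g_b|^2}.$$
If $b'<b$ belongs to round $i'$, then $G_{i'}\subseteq G_i$, so $g_b$ vanishes at all exits of $G_{i'}$. Apply Lemma 3 on $G_{i'}$ to $u_{b'}$ and $g_b$. The exit term is zero. Summing with Eq.(9) over the $O(\ell)$ rounds gives
$$\|\theta_b(e-e_{c_b})\|_L^2\le O(\ell^8)\,\mathcal E_i(g_b).$$
Together with Eq.(11), this proves Eq.(7) for the exact functions.

*Finite accuracy.* Compute all values of the $\theta_b$ within $B^{-5}$, using one more solve per bin. Replace computed values not exceeding $B^{-5}$ by zero, normalize the sum at each vertex, and discard zero functions. Supports can only shrink, and nonzero values are at least $B^{-6}$.

Each value differs from the exact one by $O(JB^{-5})$. Since $J\le B^2$, the changes in the functions $\theta_b(e-e_{c_b})$ have total energy $O(J^3B^{-10}\cdot Bn)|e|^2\le\|e\|_L^2$. So Eq.(7) persists with a larger constant. The construction uses $O(k\ell^3)$ solves and $mk\ell^{O(1)}$ further operations. ∎

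**Remark 1** Cutoffs obtained from potential theory occur in Barlow and Bass (2004). The heavy-tailed factors in Step 3 are borrowed from precision sampling (Andoni *et al*., 2011), and Step 4 is a form of correlated sampling (Kleinberg and Tardos, 2002). The two steps complement each other: with high probability, an active vertex is either covered by a small subdomain or obtains one of a few hubs at the next scale.

## PRELIMINARY ANALYSIS FOR THE COARSE PROBLEM

Each subdomain will act as a monotone map on $\mathbb R^d$ that is expensive to evaluate. A standard cutting-plane method for $J$ coupled maps evaluates all of them at each of its $O(Jd\ell)$ steps. The next method works in Gauss-Seidel fashion and evaluates at most one per step.

**Theorem 2** Let $Jd\le B$. Let $M$ be a $Jd\times Jd$ matrix, not necessarily symmetric, with $\|M\|\le B$ and $\langle Mz,z\rangle\ge|z|^2/B$. Let $P_1,\dots,P_J:\mathbb R^d\to\mathbb R^d$ be monotone and $B$-Lipschitz, with $|P_b(0)|\le B$. A deterministic algorithm finds the solution $z^*$ of

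$$(Mz)_b+P_b(z_b)=0,\qquad b=1,\dots,J,\tag{12}$$

within $1/B$, using $O(Jd\ell)$ evaluations of individual maps $P_b$ and $(Jd\ell)^{O(1)}$ operations. The evaluation points have norm $B^{O(1)}$, and evaluation errors up to $B^{-C}$ are allowed.

**Proof** Use variables $(s,\tau)\in\mathbb R^{Jd}\times\mathbb R^J$, and put $z(s)=-M^{-1}s$. Let $s_b^*=P_b(z_b^*)$ and $\tau_b^*=\langle z_b^*,s_b^*\rangle$. Monotonicity gives $|z^*|\le B^{5/2}$, so $(s^*,\tau^*)$ lies in the cube $Q=[-B^6,B^6]^{J(d+1)}$. The function
$$g_0(s,\tau)=\sum_b\big(\tau_b-\langle z_b(s),s_b\rangle\big)=\sum_b\tau_b+\langle Mz(s),z(s)\rangle$$
is convex and vanishes at $(s^*,\tau^*)$.

Run the algorithm of Lemma 1(b) on $2Q$, answering a query $(s,\tau)$ as follows. If $g_0(s,\tau)>0$, return the gradient of $g_0$. Otherwise some $b$ satisfies $\tau_b\le\langle z_b(s),s_b\rangle$, and it can be found without evaluating any map. Put $y=z_b(s)$, compute $t\approx P_b(y)$, and record the affine function

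$$g(s',\tau')=\langle z_b(s'),t\rangle+\langle y,s_b'\rangle-\langle y,t\rangle-\tau_b'.\tag{13}$$

Return its gradient. At the query, $g=\langle y,s_b\rangle-\tau_b\ge0$. Both kinds of gradient are nonzero.

Set $\eta=B^{-4}/24$. For a sufficiently small evaluation error $B^{-C}$, monotonicity gives
$$g(s^*,\tau^*)=-\langle z_b^*-y,\,s_b^*-t\rangle\le\eta.$$
Let $\Psi$ be the maximum of $g_0$ and all recorded functions. It has an a priori Lipschitz bound $\Gamma=B^{O(1)}$ on $2Q$, with $\Gamma\ge1$. We run the method with $r=\eta/\Gamma$, which takes $O(Jd\ell)$ queries.

By convexity, every point with $\Psi\le0$ satisfies all the cuts. Hence $\{\Psi\le0\}\cap2Q$ contains no ball of radius $r$, and therefore

$$\Psi>-\eta\quad\text{on }\tfrac32Q.\tag{14}$$

The function $\Psi$ is explicit, and $\Psi(s^*,\tau^*)\le\eta$. Without further evaluations of the $P_b$, the ellipsoid method finds $(s,\tau)\in Q$ with $\Psi(s,\tau)\le2\eta$. Return $z=z(s)$.

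To estimate the error, take the midpoint of $(s,\tau)$ and $(s^*,\tau^*)$, and add $3\eta$ to each $\tau$-coordinate. At this point all recorded functions are at most $-\eta$, while
$$g_0\le(3J+2)\eta-\tfrac14\langle M(z-z^*),z-z^*\rangle.$$
By Eq.(14), the right side exceeds $-\eta$. Thus $|z-z^*|^2\le4B(3J+3)\eta\le B^{-2}$. ∎

**Remark 2** The cuts in Eq.(13) come from the function of Fitzpatrick (1988). For decomposable convex minimization, a nearly linear number of local oracle calls was obtained by Dong *et al*.(2022), using inner and outer approximations. Theorem 2 uses no function values and applies to operators without a potential.

## MAIN THEORETICAL RESULT

We first treat the equation

$$Lx+T(x)=0.\tag{15}$$

Call it a *$B$-instance* if $m,d\le B$, $I\preceq L\preceq BI$, and each $T_v$ is single-valued, monotone and $B$-Lipschitz, with $|T_v(0)|\le B$.

With the bounds $\omega$ and $K$ of Theorem 1, put
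$$\beta=3+(4\omega+1)K,\qquad\alpha=\frac1{(2\omega+1)\beta}.$$
Given an iterate $x$, draw a new partition of unity from Theorem 1. Let $\Theta$ have columns $\theta_b$, and define
$$M=\Theta^{\mathrm T}L\Theta+I/J,\qquad r_v(\cdot)=T_v(x_v+\cdot)+(Lx)_v.$$
These matrices also act blockwise.

**Prediction.** Find $z_b\in\mathbb R^d$, and $y^b\in\mathbb R^{nd}$ supported on $V_b$, such that the vectors
$$\tilde e_v^{\,b}=z_b+y_v^b/\theta_b(v),\qquad v\in V_b,$$
satisfy

$$(Ly^b)_v+\beta\,r_v(\tilde e_v^{\,b})=0,\qquad v\in V_b,\tag{16}$$

$$(Mz)_b+\beta\sum_{v\in V_b}\theta_b(v)\,r_v(\tilde e_v^{\,b})=0,\qquad b=1,\dots,J.\tag{17}$$

**Correction.** Set

$$x^+=x+\alpha D,\qquad D=\Theta z+\sum_by^b=\sum_b\theta_b\,\tilde e^{\,b}.\tag{18}$$

The quadratic part of this scheme is that of a two-level additive Schwarz method with a partition-of-unity coarse space (Toselli and Widlund, 2005). The nonlinear part evaluates a separate copy of $T_v$ in every subdomain containing $v$. As a result, subdomain $b$ interacts with the rest of the prediction only through the $d$ numbers in $z_b$.

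**Lemma 4** For each $z_b$, Eq.(16) has a unique solution $y^b(z_b)$. The map
$$P_b(z_b)=-\sum_v\theta_b(v)(Ly^b(z_b))_v$$
is monotone and $B^2$-Lipschitz, and $y^b(\cdot)$ is $B$-Lipschitz into the norm $\|\cdot\|_L$. Consequently, Eq.(17) is an equation of the form Eq.(12) and has a unique solution.

**Proof** For fixed $z_b$, Eq.(16) is continuous and strongly monotone in $y^b$, so it has a unique solution. It also shows that $P_b(z_b)$ is the second term of Eq.(17).

Let $\dot z,\dot y,\dot P$ be the differences of $z_b,y^b,P_b$ for two inputs. Multiply the monotonicity inequality for $r_v$ by $\beta\theta_b(v)$ and sum over $v$. This gives
$$\langle\dot P,\dot z\rangle\ge\|\dot y\|_L^2.$$
The Cauchy-Schwarz inequality gives $|\dot P|\le\|\theta_b\|_L\|\dot y\|_L\le B\|\dot y\|_L$. The assertions follow. ∎

**Theorem 3** For a $B$-instance with solution $x^*$ and any fixed $x$, the exact step Eqs.(16)–(18) satisfies

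$$\mathbb E\big[1_{\mathcal G}\|x^+-x^*\|_L^2\big]\le(1-\alpha)\|x-x^*\|_L^2.\tag{19}$$

**Proof** Work on $\mathcal G$. Let $e=x^*-x$, so that $r_v(e_v)=-(Le)_v$. For $\xi=(z,y^1,\dots,y^J)$, define the quadratic form
$$H(\xi)=\langle Mz,z\rangle+\sum_b\|y^b\|_L^2,$$
and let $H(\cdot,\cdot)$ be its bilinear form. From now on $\xi$ is the predictor. Every edge meets at most $2\omega$ supports, so

$$\|D\|_L^2\le(2\omega+1)H(\xi).\tag{20}$$

Define a comparison point $\xi_\circ$ by $(z_\circ)_b=e_{c_b}$ and $y_\circ^b=\theta_b(e-e_{c_b})$. All of its vectors $\tilde e_v^{\,b}$ equal $e_v$. We have $\Theta z_\circ=e-\sum_by_\circ^b$ and $|z_\circ|^2/J\le\|e\|_L^2$. Therefore
$$H(\xi_\circ)\le3\|e\|_L^2+(4\omega+1)\sum_b\|y_\circ^b\|_L^2,$$
and Eq.(7) gives

$$\mathbb E[1_{\mathcal G}H(\xi_\circ)]\le\beta\|e\|_L^2.\tag{21}$$

Pair Eqs.(16) and (17) with $\xi-\xi_\circ$. By monotonicity,
$$0\le\beta\sum_b\sum_{v\in V_b}\theta_b(v)\big\langle r_v(\tilde e_v^{\,b})-r_v(e_v),\,\tilde e_v^{\,b}-e_v\big\rangle=-H(\xi,\xi-\xi_\circ)+\beta\langle Le,D-e\rangle.$$
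Since $2H(\xi,\xi-\xi_\circ)\ge H(\xi)-H(\xi_\circ)$, Eq.(20) yields
$$2\langle Le,D\rangle\ge2\|e\|_L^2+\alpha\|D\|_L^2-H(\xi_\circ)/\beta.$$
Hence
$$\|e-\alpha D\|_L^2\le(1-2\alpha)\|e\|_L^2+\alpha H(\xi_\circ)/\beta.$$
Since $\alpha\le1/2$, multiplying by $1_{\mathcal G}$ and using Eq.(21) proves Eq.(19). ∎

**Theorem 4** For every $\delta\in(0,1)$, a $B$-instance can be solved within $1/B$ in the norm $\|\cdot\|_L$, with probability at least $1-1/B$, using at most $C_\delta m^{1+\delta}(d\ell)^{C/\delta}$ operations and evaluations of individual $T_v$.

**Proof** Fix an integer $k$ for the whole recursion. If an instance has at most $k$ nonzero entries, solve it directly by Theorem 2, with parameter $B^2$. Otherwise start at $x^0=0$ and perform $\lceil10\ell/\alpha\rceil=O(\ell^{22})$ prediction-correction steps. Stop with failure if an iterate has norm greater than $B^5$. Every call is also stopped if it exceeds the work bound derived below.

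*One step.* Suppose that $\mathcal G$ holds and $|x|\le B^5$. For $|z_b|\le B^{O(1)}$, Eq.(16) is again of the form Eq.(15). Its matrix is a principal submatrix of $L$, hence a grounded Laplacian with spectrum in $[1,B]$, and it has at most $12m/k$ nonzero entries. Its local maps are
$$y\mapsto\beta r_v(z_b+y/\theta_b(v)).$$
They are monotone, and their Lipschitz constants and values at zero are $B^{O(1)}$. Thus Eq.(16) is a $B'$-instance for $B'=B^{C'}$, where $C'$ is any sufficiently large absolute constant. In particular, $|P_b(0)|\le B^{O(1)}$.

By Lemma 4, we can solve Eq.(17) by Theorem 2 with a parameter $B^{O(1)}$, evaluating each $P_b$ by a recursive call. We then solve the $J$ local problems once more at the computed $z$. In total there are $O(Jd\ell)=O(kd\ell^4)$ recursive calls. Choose the exponent for Theorem 2 first and $C'$ afterwards. For large enough absolute exponents, Lemma 4 shows that $D$ is obtained within $B^{-3}$ in the norm $\|\cdot\|_L$, except with probability $B^{-3}$.

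*Accuracy.* Let $Y_i=\|x^i-x^*\|_L$ if no failure has occurred in the first $i$ steps, and let $Y_i=0$ otherwise. Failures include the complement of $\mathcal G$ and inaccurate recursive calls. We have $Y_0\le|T(0)|\le B^2$. Theorem 3 and Minkowski's in Minkowski's form for second moments give
$$(\mathbb EY_{i+1}^2)^{1/2}\le(1-\alpha/2)(\mathbb EY_i^2)^{1/2}+\alpha B^{-3}.$$
Thus $(\mathbb EY_i^2)^{1/2}\le B^2$ for all $i$, and at the last step it is at most $3B^{-3}$.

By Markov's inequality, the norm test causes the first failure at a given step with probability at most $B^{-4}$. The final $Y_i$ exceeds $1/B$ with probability at most $9B^{-4}$. There are fewer than $B$ steps, so the total probability of failure or excessive error is less than $1/B$.

*Work.* Apart from recursion, an instance of size $m'$ costs $m'(kd\ell)^{C_1}$ operations, with $C_1$ absolute. It makes at most $kd\ell^{C_1}$ calls on instances of size at most $12m'/k$.

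Take $h=\lceil C_1/\delta\rceil$ and $k=12\lceil m^{1/h}\rceil$, where $m$ is the original size. The recursion has depth at most $h$. At each depth, the logarithm of the size parameter is at most $(C')^h\ell$. Evaluating a local map costs one evaluation of an original $T_v$ and $O(hd)$ operations.

The sizes of the instances at depth $i$ sum to at most $C_\delta m(12d\ell^{C_1})^i$, because the factors $k$ cancel. The total work is therefore at most
$$C_\delta\,m\,k^{C_1}(d\ell)^{O(h)}\le C_\delta'\,m^{1+\delta}(d\ell)^{C/\delta}.\qquad∎$$

**Theorem 5 (Main theorem)** Let $L$ be a grounded Laplacian with $m$ nonzero entries, let Eq.(3) hold with known $\kappa$ and $\chi$, and let $T_1,\dots,T_n$ be maximal monotone on $\mathbb R^d$. Let $x^*$ solve Eq.(2), and suppose that a positive bound $R\ge|x^*|+|F(x^*)|$ is given. Let $\delta\in(0,1)$, $\varepsilon\in(0,1/4)$ and $\ell_*=\log(md\kappa\chi/\varepsilon)$.

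Then a randomized algorithm returns $x$ with
$$\|x-x^*\|_L\le\varepsilon R$$
with probability at least $1-\varepsilon$. It uses $O(\chi\ell_*)$ evaluations of $F$ and at most
$$C_\delta\,\chi\,m^{1+\delta}(d\ell_*)^{C/\delta}$$
operations and evaluations of individual resolvents $(I+\gamma T_v)^{-1}$, where $\gamma=\varepsilon^2$.

**Proof** Replacing $F$ and $T$ by $F(R\,\cdot)/R$ and $T(R\,\cdot)/R$, we may assume $R=1$. The Yosida approximation
$$T^\gamma=(I-(I+\gamma T)^{-1})/\gamma$$
is block-separated, monotone and $\gamma^{-1}$-Lipschitz. With $t^*=-F(x^*)$ we have $T^\gamma(x^*+\gamma t^*)=t^*$, so $|T^\gamma(0)|\le1+\gamma^{-1}$.

Let $x_\gamma$ be the zero of $F+T^\gamma$, and put $t=T^\gamma(x_\gamma)\in T(x_\gamma-\gamma t)$. Then
$$0\le\langle t-t^*,\,x_\gamma-\gamma t-x^*\rangle\le-\|x_\gamma-x^*\|_L^2+\gamma|t^*|^2/4.$$
Thus $\|x_\gamma-x^*\|_L\le\varepsilon/2$.

To approximate $x_\gamma$, use the method of Tseng (2000) in the metric $L$. With $\sigma=1/(2\chi)$, one step is

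$$L(\tilde x-x)+\sigma F(x)+\sigma T^\gamma(\tilde x)=0,\qquad x^+=\tilde x-\sigma L^{-1}(F(\tilde x)-F(x)).\tag{22}$$

Here $L(x-x^+)=\sigma(F+T^\gamma)(\tilde x)$ and $\|x^+-\tilde x\|_L\le\frac12\|x-\tilde x\|_L$. Since $\chi\ge1$,
$$\begin{aligned}\|x^+-x_\gamma\|_L^2&=\|x-x_\gamma\|_L^2-2\langle L(x-x^+),\tilde x-x_\gamma\rangle+\|x^+-\tilde x\|_L^2-\|x-\tilde x\|_L^2\\&\le\|x-x_\gamma\|_L^2-\chi^{-1}\|\tilde x-x_\gamma\|_L^2-\tfrac34\|x-\tilde x\|_L^2\\&\le\Big(1-\frac1{3\chi}\Big)\|x-x_\gamma\|_L^2.\end{aligned}$$

Start at zero, where the error is at most $\sqrt\kappa+1$, and compute each step within $\varepsilon/(24\chi)$. The accumulated error is at most $\varepsilon/4$, so $O(\chi\ell_*)$ steps give distance at most $\varepsilon/2$ from $x_\gamma$.

All these iterates have norm $O(\sqrt\kappa)$. Both the first equation in Eq.(22) and the linear system in the second are therefore $B$-instances for $B=(md\kappa\chi/\varepsilon)^{C_2}$, with $C_2$ a large absolute constant. An error in $\tilde x$ is multiplied by at most $3/2$ in $x^+$. For large $C_2$, Theorem 4 provides the required accuracy in all steps with probability at least $1-\varepsilon$. Multiplying its work bound by $O(\chi\ell_*)$ completes the proof. ∎

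## IMPLEMENTATION DETAILS AND EXAMPLES

For Eq.(1), a local resolvent is a strongly monotone variational inequality in $d$ variables. If a feasible output is required, project each $x_v$ onto $\Omega_v$. Since $L\succeq I$, the projected point is within Euclidean distance $\varepsilon R$ of $x^*$.

**Example 1** Take $F(x)=Lx+q$, so that $\chi=1$. With $d=1$, the five-point matrix and $\varphi_v=\arctan$, Eq.(1) gives the test problems of Tao (2007). Theorem 5 applies to every $q$, whatever the active set. It continues to apply when the grid is replaced by any weighted graph, the intervals by closed convex subsets of $\mathbb R^d$, and $\arctan$ by continuous monotone vector fields.

**Example 2** For proper closed convex functions $f_v$ with available proximal maps, the choice $T_v=\partial f_v$ gives
$$\min_x\ \tfrac12\|x\|_L^2+\sum_vf_v(x_v).$$
This includes simplex constraints, circular cones, semidefinite constraints and group norm penalties. The edge weights enter the bound only through $\log\kappa$.

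**Example 3** Consider continuous piecewise linear vector fields on a shape-regular simplicial mesh of a bounded connected polyhedral domain in a fixed dimension $\nu$, vanishing on a nonempty union of boundary facets. The integral of $|\nabla x|^2$ is equivalent to
$$\sum_{\text{edges }uv}(\text{length of }uv)^{\nu-2}|x_u-x_v|^2,$$
with constants depending only on $\nu$ and the shape regularity. This sum defines a grounded Laplacian with $m=O(n)$.

An operator that is strongly monotone and Lipschitz on the corresponding subspace of $H^1$ therefore satisfies Eq.(3), after scaling, with $\chi$ independent of the mesh. By Korn's inequality, linear elasticity is one such operator. Theorem 5 thus covers elastic contact with nodal Signorini conditions and Tresca friction, as well as other uniformly elliptic systems of this type with arbitrary nodal monotone laws. Their stiffness matrices need no sign pattern or diagonal dominance.

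## CONCLUSION

Block-separated monotone inclusions satisfying Eq.(3) can be solved to high accuracy with almost linear work when $d$, $\chi$ and $\log(\kappa/\varepsilon)$ are $m^{o(1)}$, a bound $R$ is known, and evaluations of $F$ and of a local resolvent cost $m^{1+o(1)}$ and $m^{o(1)}$ respectively. The method does not build compressed models of the local operators. Each subdomain communicates through a single $d$-dimensional variable and is solved only $O(d\ell)$ times per prediction on average.

The result is a complexity bound in exact real arithmetic. Its logarithmic exponents are large, and we have made no numerical experiments. We leave open whether the factor $m^\delta$ can be replaced by a power of $\log m$, whether randomness can be removed, and whether vector problems with directed Laplacian coupling admit a bound independent of $\chi$.
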